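# A Short Validity Proof for the Bootstrap Combination of Dependent Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu et al. (2024) combine dependent $p$-values by calibrating a combining function with the bootstrap. Their main theorem states that the output is asymptotically uniform, both for the exact bootstrap distribution and for its Monte Carlo estimate. We prove both statements at once from the definition of weak convergence, Chebyshev's inequality and a one-line monotonicity inequality. The proof uses no uniform convergence, no bootstrap quantiles and no Slutsky argument, and the combining function need only be continuous. The theorem tacitly assumes that the combined statistic has a continuous null distribution. We show that it is false without this condition, and that the condition exactly characterizes when it holds.

**Key Words:** Asymptotic validity; Bootstrap calibration; Dependent $p$-values; Weak convergence.

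## 1 Introduction

Tests of one hypothesis often have power against different alternatives, so it is useful to combine them. In microbiome association studies, for example, kernel tests and higher criticism tests respond to different signal patterns. Since they are computed from the same data, their $p$-values are dependent.

Xie et al. (2011) unified the classical combination rules for independent studies, and Liu and Xie (2020) gave a Cauchy tail approximation that tolerates certain forms of dependence. Yu et al. (2024) instead estimate the null distribution of the combined statistic by the bootstrap. Their Theorem 1 asserts that the resulting $p$-value converges in law to $\mathcal U[0,1]$.

Results of this type are classical, and there are two standard ways to prove them. One shows that the bootstrap distribution function converges uniformly (Beran, 1988; Bücher and Kojadinovic, 2019). The other inverts that function and controls the estimated quantiles (Beran, 1984; Politis and Romano, 1994; van der Vaart, 1998, Lemma 23.3). However, each needs an intermediate result about the estimated distribution, followed by a transfer of that result to the $p$-value.

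In this paper, we remove the intermediate result. We make three contributions.

*First*, we prove both parts of the theorem by one short argument. The bootstrap distribution function, evaluated at a true quantile of the statistic, is a random quantile of the $p$-value. Its convergence at that one point is therefore enough.

*Second*, we identify the exact hypotheses. Smoothness and monotonicity of the combining function are unnecessary. Continuity of the null distribution, which the printed statement omits, cannot be dropped.

*Third*, we cover null distributions that do not converge, as well as the Fisher, Stouffer and Cauchy rules, whose combining functions are unbounded.

Section 2 states the main results, and Section 3 applies them to common combination rules. Section 4 compares the proof with earlier ones, and Section 5 concludes. The Appendix contains all proofs.

## 2 Methodology

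### 2.1 Revisiting the Dependent Combination Framework

Let $\mathbf p=(p_1,\ldots,p_k)\in[0,1]^k$ be computed from the data $\mathcal D$ under the null hypothesis. Given $\mathcal D$, let $\mathbf p^1,\ldots,\mathbf p^B$ be i.i.d. bootstrap copies. We write $\mathrm P^*$ and $\mathrm E^*$ for their regular conditional probability and expectation, and we suppress the sample size $n$.

For a combining function $g_c:[0,1]^k\to\mathbb R$, put $T=g_c(\mathbf p)$ and
$$
\widetilde G_c^*(s)=\mathrm P^*\{g_c(\mathbf p^1)\le s\},\qquad
\widetilde G_c^B(s)=\frac1B\sum_{b=1}^B\mathbf 1\{g_c(\mathbf p^b)\le s\}.
$$
The combined $p$-values are $\widetilde p_c^{\,*}=\widetilde G_c^*(T)$ and $\widetilde p_c^{\,B}=\widetilde G_c^B(T)$. Theorem 1 of Yu et al. (2024) takes $g_c$ smooth and coordinate-wise monotone, assumes $\mathbf p^b\overset{\mathcal L}{\to}\mathbf p$, and concludes that
$$
\widetilde p_c^{\,*}\overset{\mathcal L}{\to}\mathcal U[0,1]\ \text{ as } n\to\infty,
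\qquad
\widetilde p_c^{\,B}\overset{\mathcal L}{\to}\mathcal U[0,1]\ \text{ as } n,B\to\infty. \tag{2.1}
$$

As usual for the bootstrap, the assumed convergence is conditional on the data. An unconditional reading would admit $\mathbf p^b=\mathbf p$, which gives $\widetilde p_c^{\,*}=1$. We therefore assume that there is a random vector $\mathbf U\in[0,1]^k$ such that, for every continuous $f:[0,1]^k\to\mathbb R$,
$$
\mathrm Ef(\mathbf p)\to\mathrm Ef(\mathbf U)
\quad\text{and}\quad
\mathrm E^*f(\mathbf p^1)\to\mathrm Ef(\mathbf U)\ \text{ in probability}. \tag{2.2}
$$
If the law of $\mathbf p$ does not depend on $n$, then $\mathbf U$ has that law and (2.2) is the original assumption. Section 2.3 dispenses with the limit $\mathbf U$. We write $\widetilde G_c(s)=\mathrm P\{g_c(\mathbf U)\le s\}$.

### 2.2 Validity of the Combined $p$-Value

**Theorem 1.** *Let $g_c$ be continuous and suppose that (2.2) holds.*

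*(a) If $\widetilde G_c$ is continuous, then both statements in (2.1) hold, with no restriction on the relative growth of $n$ and $B$.*

*(b) If $\widetilde G_c$ is not continuous, then both statements fail for the bootstrap that samples exactly from the law of $\mathbf U$.*

Part (a) is the theorem of Yu et al. (2024). Its continuity condition is implicit in their Section 2.2, which asserts that $\widetilde G_c(g_c(\mathbf U))$ is uniform. That assertion holds precisely when $\widetilde G_c$ is continuous. By part (b), no weaker condition on $g_c$ and $\mathbf U$ can ensure (2.1) for every bootstrap satisfying (2.2).

The proof, given in Appendix A.1, rests on one observation. For any nondecreasing function $H$,
$$
H(T)<H(t)\ \Longrightarrow\ T\le t\ \Longrightarrow\ H(T)\le H(t).
$$
These implications hold for each outcome separately, so $H$ may be random and may depend on $T$ in any way. Taking probabilities gives
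$$
\mathrm P\{H(T)<H(t)\}\ \le\ \mathrm P(T\le t)\ \le\ \mathrm P\{H(T)\le H(t)\}. \tag{2.3}
$$
Thus $H(t)$ acts as a quantile of $H(T)$ at level $\mathrm P(T\le t)$. For a consistent bootstrap, this quantile and its level have the same limit, which forces $H(T)$ to be asymptotically uniform.

**Example 1.** Without continuity of $\widetilde G_c$, the combined test can fail completely. Let $p_1$ be uniform and $p_2=1-p_1$, as for the two one-sided tests based on one continuous statistic. Take $g_c(x_1,x_2)=x_1+x_2$, which is smooth and strictly increasing in each coordinate. Then $T=1$.

For $n\ge2$, let $p_1^b$ be uniform and independent of the data, and let $p_2^b$ be the fractional part of $1-p_1^b+1/n$. Both bootstrap marginals are exactly uniform, and (2.2) holds. However, $p_1^b+p_2^b$ equals $1/n$ with probability $1/n$ and equals $1+1/n$ otherwise. Hence $\widetilde p_c^{\,*}=1/n$ and $\mathrm E\,\widetilde p_c^{\,B}=1/n$. The type-I error tends to one at every level $\alpha\in(0,1)$.

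### 2.3 Null Distributions Without a Limit

When the law of $\mathbf p$ varies with $n$, the assumption $\mathbf p^b\overset{\mathcal L}{\to}\mathbf p$ can also mean that the two laws approach each other, in the sense of Belyaev and Sjöstedt-de Luna (2000):
$$
\mathrm E^*f(\mathbf p^1)-\mathrm Ef(\mathbf p)\to0\ \text{ in probability, for every continuous } f:[0,1]^k\to\mathbb R. \tag{2.4}
$$

**Theorem 2.** *Let $g_c$ be continuous. Then (2.1) holds for every bootstrap satisfying (2.4) if and only if every subsequential limit in law of $T$ has a continuous distribution function.*

Appendix A.3 reduces this to Theorem 1 by passing to subsequences. This device is standard, and Romano and Shaikh (2012) use the same condition on subsequential limits.

## 3 An Application to Common Combination Rules

Table 1 of Yu et al. (2024) lists the minimum rule $g_c(\mathbf x)=\min_i x_i$ and six additive rules: Fisher, Stouffer, double exponential, Cauchy, harmonic mean and Pareto. Each additive rule has the form
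$$
g_c(\mathbf x)=\sum_{i=1}^k w_i\,h(x_i),\qquad \mathbf x\in(0,1)^k, \tag{3.1}
$$
where the weights are nonnegative and not all zero, and $h$ is continuous and strictly monotone on $(0,1)$. The minimum is not smooth and the six additive rules are unbounded, so the original statement does not cover them. Our proof does.

**Corollary 1.** *Suppose that (2.2) holds and that $\mathbf U$ has $\mathcal U[0,1]$ marginals.*

*(a) For the minimum rule, (2.1) holds under arbitrary dependence.*

*(b) For a rule (3.1), with any Borel choice of values in $[-\infty,\infty]$ on the boundary of the cube, (2.1) holds whenever $\widetilde G_c$ is continuous. In particular, it holds whenever $\mathbf U$ has a joint density.*

The proof is in Appendix A.4.

## 4 Comparison of Various Proof Methods

Yu et al. (2024) defer their proof to an appendix that was not available to us. We therefore compare with the shortest arguments we know in the literature. All of them, like ours, start from pointwise convergence of the bootstrap distribution function and must bound the Monte Carlo error. Our Step 1 does this in the standard way, with the Chebyshev bound also used by Bücher and Kojadinovic (2019). The saving comes afterwards.

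*The uniform route* continues with four steps:

1. Pólya's theorem, in a version for random distribution functions, gives $\sup_s|\widetilde G_c^*(s)-\widetilde G_c(s)|\to0$ in probability.
2. The continuous mapping theorem gives the limit law of $\widetilde G_c(T)$.
3. The probability integral transform identifies this law as uniform.
4. Slutsky's lemma transfers it to the bootstrap $p$-value.

Cavaliere and Georgiev (2020) review this argument and extend it to random limits. Romano and Shaikh (2012), Paul and Kuchibhotla (2026, Proposition 1) and Kojevnikov (2026) give finite-sample bounds. These bounds start from the Kolmogorov distance, so under (2.2) they still need the first step.

*The quantile route* of Beran (1984) and Politis and Romano (1994) is the closest earlier work, and the idea of using monotonicity at fixed points comes from it. It forms the generalized inverse of the bootstrap distribution function and traps the estimated quantile near the true one. The true quantile must be replaced by an interval where the limit is flat. One then derives a coverage statement, which has to be converted into a statement about the $p$-value.

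Our proof replaces either continuation by (2.3). The bootstrap distribution function is never inverted, and its jumps and the flat parts of its limit need no attention.

The proof also uses less than the uniform route. It needs only a continuity point $t$ with $\widetilde G_c(t)=u$ for each $u$ near the nominal level. Such a point exists whenever $u$ is interior to the range of $\widetilde G_c$, since a jump at $t$ would leave a gap in the range just below $u$. The same proof therefore gives asymptotic size $\alpha$ for every $\alpha$ interior to that range, even if $\widetilde G_c$ jumps elsewhere and uniform convergence fails.

## 5 Conclusion and Discussions

The validity of the bootstrap combination follows from pointwise convergence and the monotonicity of a distribution function. The sufficiency statement belongs to classical bootstrap theory. What we add is a shorter derivation, together with the correction of the printed hypotheses. As in the original theorem, consistency of the bootstrap is an assumption. Verifying it for particular microbiome tests, which is the subject of Theorem 2 of Yu et al. (2024), is a separate question that we do not address.

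## Appendix: Technical Proofs

### A.1 Proof of Theorem 1(a)

Let $H$ be either $\widetilde G_c^*$ or $\widetilde G_c^B$. Limits are taken as $n\to\infty$ in the first case and as $n,B\to\infty$ in the second. Fix $u\in(0,1)$. Since $\widetilde G_c$ is continuous, there is a $t$ with $\widetilde G_c(t)=u$.

*Step 1: $\mathrm P(T\le t)\to u$, and $H(t)\to u$ in probability.* For $\delta>0$, the indicator $\mathbf 1\{g_c\le t\}$ lies between the continuous functions
$$
f_-=\min\{1,(t-g_c)_+/\delta\},\qquad f_+=\min\{1,(t+\delta-g_c)_+/\delta\}.
$$
Both $\mathrm Ef_\pm(\mathbf U)$ lie in $[\widetilde G_c(t-\delta),\widetilde G_c(t+\delta)]$. Applying (2.2) to $f_\pm$ and letting $\delta\downarrow0$ gives $\mathrm P(T\le t)\to u$ and $\widetilde G_c^*(t)\to u$ in probability. Given the data, $\widetilde G_c^B(t)$ is a binomial proportion with mean $\widetilde G_c^*(t)$ and variance at most $1/(4B)$. By Chebyshev's inequality, it also tends to $u$ in probability.

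*Step 2: conclusion.* Let $\alpha\in(0,1)$. Since $H$ is nondecreasing, (2.3) applies. If $u>\alpha$, then $H(t)>\alpha$ with probability tending to one, so
$$
\mathrm P\{H(T)\le\alpha\}\le\mathrm P\{H(T)<H(t)\}+o(1)\le u+o(1).
$$
If $u<\alpha$, then $H(t)<\alpha$ with probability tending to one, so
$$
\mathrm P\{H(T)\le\alpha\}\ge\mathrm P\{H(T)\le H(t)\}-o(1)\ge u-o(1).
$$
Letting $u\to\alpha$ from each side gives $\mathrm P\{H(T)\le\alpha\}\to\alpha$. $\square$

### A.2 Proof of Theorem 1(b)

Suppose that $\widetilde G_c$ jumps at $t$, and let $I=(\widetilde G_c(t-),\widetilde G_c(t))$. For the stated bootstrap, $\widetilde p_c^{\,*}=\widetilde G_c(T)$ never falls in $I$. Given the data, $\widetilde p_c^{\,B}$ has mean $\widetilde p_c^{\,*}$ and variance at most $1/(4B)$. It therefore falls in the middle third of $I$ with probability tending to zero. Neither variable is asymptotically uniform. $\square$

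### A.3 Proof of Theorem 2

We use Helly's selection theorem: every sequence of probability laws on $[0,1]^k$ has a weakly convergent subsequence.

Suppose that all subsequential limits of $T$ are continuous and that (2.4) holds. Any sequence of pairs $(n,B)$ with both entries tending to infinity has a subsequence along which $\mathbf p$ converges in law to some $\mathbf U$. Along it, (2.4) gives (2.2). Also, $g_c(\mathbf U)$ is a subsequential limit of $T$, so $\widetilde G_c$ is continuous. Theorem 1(a) gives (2.1) along this subsequence. Since the original sequence was arbitrary, (2.1) follows.

Conversely, suppose that along some subsequence $T$ converges to a law with an atom. After refining the subsequence, $\mathbf p$ converges in law to some $\mathbf U$, and $g_c(\mathbf U)$ has that atom. Let the bootstrap sample from the law of $\mathbf U$ for $n$ in the subsequence, and from the law of $\mathbf p$ otherwise. Then (2.4) holds, but (2.1) fails by Theorem 1(b). $\square$

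### A.4 Proof of Corollary 1

(a) The minimum is continuous, and $\mathrm P(\min_iU_i=s)\le\sum_i\mathrm P(U_i=s)=0$ for every $s$. Theorem 1(a) applies.

(b) Let $f:[0,1]^k\to[0,1]$ be Borel, and continuous on $(0,1)^k$. Put $\chi_m=\min\{1,md\}$, where $d$ is the distance to the boundary of the cube. Then
$$
f\chi_m\le f\le f\chi_m+1-\chi_m.
$$
Both bounds are continuous on the closed cube and tend to $f$ on the open cube as $m\to\infty$. Since $\mathbf U\in(0,1)^k$ almost surely, their expectations at $\mathbf U$ tend to $\mathrm Ef(\mathbf U)$ by bounded convergence. Hence (2.2) extends to $f$. The functions $f_\pm$ of Appendix A.1 are of this kind, so that proof applies unchanged.

Finally, (3.1) is strictly monotone in any coordinate with positive weight. By Fubini's theorem, its level sets have Lebesgue measure zero. Thus $\widetilde G_c$ is continuous when $\mathbf U$ has a density. $\square$

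## References

Belyaev, Y. and Sjöstedt-de Luna, S. (2000). Weakly approaching sequences of random distributions. *Journal of Applied Probability*, 37:807–822.

Beran, R. (1984). Bootstrap methods in statistics. *Jahresbericht der Deutschen Mathematiker-Vereinigung*, 86:14–30.

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *Journal of the American Statistical Association*, 83:687–697.

Bücher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *Journal of Theoretical Probability*, 32:1145–1165.

Cavaliere, G. and Georgiev, I. (2020). Inference under random limit bootstrap measures. *Econometrica*, 88:2547–2574.

Kojevnikov, D. (2026). On the conditional consistency of the bootstrap. arXiv:2611.02243.

Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. *Journal of the American Statistical Association*, 115:393–402.

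Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *The Annals of Statistics*, 22:2031–2050.

Romano, J. P. and Shaikh, A. M. (2012). On the uniform asymptotic validity of subsampling and the bootstrap. *The Annals of Statistics*, 40:2798–2822.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xie, M., Singh, K., and Strawderman, W. E. (2011). Confidence distributions and a unifying framework for meta-analysis. *Journal of the American Statistical Association*, 106:320–333.

Yu, X., Zhang, L., Srinivasan, A., Xie, M., and Xue, L. (2024). A unified combination framework for dependent tests with applications to microbiome association studies. arXiv:2404.09353.
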